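# When Does Chaos Make Interaction Discoveries Real? Identifiability in Every Dimension, a Sharp Recovery Exponent, and a Lyapunov Diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a time series that visits only a thin subset of its state space reveal which variables modulate which? Existing guarantees require a support of full or nearly full dimension. We show that chaos can replace this requirement. Take any smooth autoregression and add a small random additive term, which changes no interaction. Almost surely, every invertible chaotic regime (hyperbolic SRB measure) of the resulting system determines all derivatives of the autoregression on its support, however low the dimension of that support. Recovery is controlled by the ratio $w$ of the fastest to the slowest Lyapunov contraction rate. If $\beta>w+k-1$, a model with bounded $C^\beta$ norm and prediction error $\varepsilon$ recovers all $k$-way interactions, in probability, to accuracy $\varepsilon^{\theta_k-o(1)}$, where $\theta_k=\prod_{l<k}(1-w/(\beta-l))$. Both the smoothness threshold and the exponent are best possible as functions of $w$. In particular, all interactions can be recoverable when the effective rank is arbitrarily close to one.

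## I. Introduction

A fitted time-series model may report that one variable changes the effect of another. Kuskova, Zaytsev and Coppedge [1] asked when the data force such a report. They proved identifiability for a gated autoregression, G-NAVAR, on full-dimensional product supports, and showed that it can fail on a linear subspace. They concluded that rich support is necessary and proposed effective rank as a screen for it.

This leaves out an important case. A time series generates its own support, and a dissipative system with many variables may settle on an attractor of very small dimension. Interactions are mixed derivatives, and most of them involve directions in which such an attractor appears to have no extent. Shumaylov et al. [3] showed that a chaotic attractor in $\mathbb R^d$ determines analytic dynamics when its dimension exceeds $d-1$. That condition also excludes thin attractors.

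We prove that almost every system needs no dimension condition. A chaotic orbit keeps returning near saddle cycles, and during each visit the contracting directions shrink at different exponential rates. These rates separate the terms of a Taylor expansion, much as distinct frequencies separate the terms of a Fourier series.

The paper establishes three results.

- **Identifiability in every dimension.** For any interaction structure and almost every choice of main effects, each chaotic regime identifies the interactions of all orders on its support (Theorem 13). Competing models may be arbitrary smooth functions.

- **A recovery exponent.** Small prediction error forces small interaction error, with every exponent below
$$\theta_k(\beta,w)=\prod_{l=0}^{k-1}\Big(1-\frac{w}{\beta-l}\Big),\qquad \beta>w+k-1. \tag{1}$$
For $w=1$ this is the classical full-support exponent $1-k/\beta$.

- **Sharpness.** Neither the threshold nor the exponent in (1) can be improved. The obstruction occurs on open sets of systems (Theorem 16).

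## II. The Model

Let $x_t\in\mathbb R^n$ satisfy $x_t=h(z_t)$, where $z_t=(x_{t-1},\dots,x_{t-K})\in\mathbb R^d$, $d=nK$, and $h$ is smooth, meaning $C^\infty$. The state evolves by
$$T(z)=Sz+\iota h(z),$$
where $S$ shifts the lags, so that $S^K=0$, and $\iota$ inserts a vector as the first lag. Write $\pi_jz\in\mathbb R^K$ for the lag block of source $j$. We omit innovations because their absence is what lets the support collapse. Corollary 18 treats vanishing innovations.

Throughout, $\beta>1$ is not an integer. The norm $\|F\|_\beta$ is the maximum of the sup norms of the partial derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of those of order $\lfloor\beta\rfloor$. One should think of $F$ as the error $\hat h_i-h_i$ of a fitted model, cut off far from the data.

**Definition 1 (Interactions and identification).** As in [4], a *$k$-way interaction* at $z$ is a mixed partial derivative of $h_i$ at $z$ with respect to lags of $k$ distinct sources. A law $\mu$ *identifies order $k$ in $C^\beta$* if every $F\in C^\beta$ that vanishes $\mu$-a.e. satisfies $D^kF=0$ on $\operatorname{supp}\mu$.

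A gated term $f(\pi_jz)g(\pi_{j'}z)$ has two-way interaction $\nabla f\otimes\nabla g$. This is unaffected by the gauge symmetries of [1].

**Definition 2 (Chaotic regime).** Suppose $U$ is bounded and open, $T(\overline U)\subset U$, and $T$ maps a neighborhood of $\overline U$ diffeomorphically onto its image. A *chaotic regime* is an ergodic hyperbolic Sinai–Ruelle–Bowen (SRB) measure $\mu$ on such a set. That is, $\mu$ has a positive Lyapunov exponent, no zero exponent, and absolutely continuous conditional measures on unstable manifolds.

Such a measure has positive entropy, so it also has negative exponents. Let $\chi_{\min}$ and $\chi_{\max}$ be the least and greatest of their absolute values, and put
$$w=w(\mu)=\chi_{\max}/\chi_{\min}.$$
Examples include the physical measures of nonperiodic hyperbolic attractors [5] and of Benedicks–Carleson Hénon attractors [6].

**Definition 3 (Recovery exponent).** Order $k$ is *recoverable in $C^\beta$ with exponent $\theta>0$* if for each $\eta>0$ there are $\kappa,C>0$ such that, for all $\varepsilon>0$ and all $F$ with $\|F\|_\beta\le1$,
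$$\mu(|F|>\varepsilon)\le\kappa\quad\Longrightarrow\quad\mu(|D^kF|>C\varepsilon^\theta)\le\eta .$$
By Chebyshev's inequality, the conclusion then also follows from $\|F\|_{L^2(\mu)}\le\varepsilon$, with a different $C$.

**Definition 4 (Random main effects).** Fix any $\delta_0>0$. *Random main effects* are a map $a:\mathbb R^d\to\mathbb R^n$ with components
$$a_i(z)=\sum_{j=1}^n\sum_{\alpha\in\mathbb N^K}a_{ij\alpha}(\pi_jz)^\alpha,$$
whose coefficients are independent, have densities, and satisfy $|a_{ij\alpha}|\le\delta_0/\alpha!$.

Adding $a$ changes no interaction of order two or more. Statements that hold for almost every $a$ therefore cover absent interactions as well as present ones.

## III. Why Chaos Alone Is Not Enough

**Example 5 (A smooth attracting torus).** Let $K=1$ and $n\ge3$. Identify a tubular neighborhood of the standard two-torus in $\mathbb R^3\subset\mathbb R^n$ with $\mathbb T^2\times B^{n-2}$. Let $A_0$ be a hyperbolic toral automorphism with exponents $\pm\chi$, fix $w_*>1$, and set
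$$T_0(\vartheta,v)=(A_0\vartheta,\;e^{-w_*\chi}v).$$
Area on $\{v=0\}$ is a chaotic regime. Every smooth multiple of $v_1$ vanishes on its support, so even gradients are not identified.

Some further hypothesis is therefore needed. Ours concerns a single periodic orbit and a single orbit that leaves it and returns. We say that two manifolds *cross* at a point if they intersect transversally there.

Let $O$ be a hyperbolic periodic orbit of minimal period $P$, and let $p\in O$. Its multipliers $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $D_pT^P$. Call them *independent* if $\prod_i\lambda_i^{m_i}\ne1$ for every nonzero $m\in\mathbb Z^d$. In that case they are simple, and Sternberg's theorem [13] gives smooth coordinates $(s,u)$ near $p$ in which
$$T^P(s,u)=(As,Bu),$$
with $A$ linear and contracting and $B$ linear and expanding. Let $s_i$ be the complex eigencoordinates of $A$. They extend to the stable manifold $W^s(p)$ through $s_i\circ T^P=\lambda_is_i$.

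**Definition 6 (Exciting orbit).** The orbit $O$ is *exciting* if its multipliers are independent and $W^u(O)$ crosses $W^s(p)$ at a point where every $s_i$ is nonzero.

## IV. Identifiability Theory

### A. Tools from smooth ergodic theory

We use the following known facts about a chaotic regime $\mu$. They are usually stated on closed manifolds, but involve only a neighborhood of the compact invariant set $\bigcap_mT^m\overline U$. Stable manifolds are taken inside $U$, and $d^s$ denotes distance along them.

**(T1) Homoclinic relation** ([7]; [8, §2]). There is a hyperbolic periodic orbit $O$ with a transverse homoclinic orbit such that, for a.e. $z$, $W^s(z)$ crosses $W^u(O)$ and $W^u(z)$ crosses $W^s(O)$.

**(T2) Unstable densities** [9, Cor. 6.1.4]. The conditional densities on unstable manifolds are positive and continuous. In particular, a $\mu$-null set has zero volume in $W^u(z)$ for a.e. $z$.

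**(T3) Absolute continuity** [10]. Let $N$ have zero volume in a smooth disc of the unstable dimension. For a.e. $z$, the manifold $W^s(z)$ does not cross that disc at a point of $N$. This is absolute continuity of stable holonomy combined with the SRB property.

**(T4) Stable conditionals** [10], [11]. There is a measurable partition $\xi$ such that a.e. element $\xi(z)$ is a neighborhood of $z$ in $W^s(z)$ contained in a compact disc. For every $\tau>0$, the $d^s$-diameter of $T^m\xi(z)$ is $O(e^{-m(\chi_{\min}-\tau)})$. We write $\mu_z$ for the conditional measure on $\xi(z)$.

**(T5) Normal forms** [12, Thm. 2.5 and Cor. 2.4]. There is a measurable family of smooth charts $H_z:W^s(z)\to E^s(z)$, with $H_z(z)=0$ and $D_zH_z=I$, such that
$$H_{T^mz}\circ T^m=N_z^m\circ H_z .$$
Each $N_z^m$ is a polynomial map of degree at most $\lfloor w\rfloor$, for every $m\ge0$.

We also use the inclination lemma: the iterates of a disc crossing $W^s(O)$ accumulate in $C^1$ on every compact disc in $W^u(O)$.

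### B. One exciting orbit is enough

**Lemma 7 (Crossings determine Taylor series).** Let $O$ be exciting, and let $E$ be a smooth disc of the stable dimension that crosses $W^u(O)$ at an interior point $q$. If a smooth function $G$ on $E$ vanishes at all crossings of $E$ with $W^u(O)$, then its Taylor series at $q$ is zero.

*Proof.* Apply a negative iterate of $T$ near $q$. We may then assume that $q=(0,u_0)$ lies in the linearizing chart and that $E$ is a graph $u=\gamma(s)$.

By hypothesis, $W^u(O)$ contains a graph $s=\psi(u)$, defined for small $u$, such that every eigencoordinate of $\sigma=\psi(0)$ is nonzero. Its iterates contain the graphs $s=A^m\psi(B^{-m}u)$. These tend to $\{s=0\}$ in $C^1$, so for large $m$ they cross $E$ at points with coordinates
$$s_i^{(m)}=\lambda_i^m\sigma_i(1+o(1)).$$

Suppose the Taylor series $\sum_\alpha c_\alpha s^\alpha$ of $G(s,\gamma(s))$ is nonzero, and let $\rho=\max\{|\lambda^\alpha|:c_\alpha\ne0\}$. Expand far enough that the remainder at $s^{(m)}$ is $o(\rho^m)$. Since $G$ vanishes at these crossings,
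$$\sum_{|\lambda^\alpha|=\rho}c_\alpha\sigma^\alpha(\lambda^\alpha/\rho)^m\longrightarrow0 .$$
By independence, the numbers $\lambda^\alpha/\rho$ are distinct points of the unit circle. The Cesàro means of the squared modulus of this finite sum therefore tend to $\sum_{|\lambda^\alpha|=\rho}|c_\alpha\sigma^\alpha|^2>0$, a contradiction. ∎

The next step transfers this property from one orbit to the observed distribution.

**Proposition 8 (No polynomial relation on stable leaves).** Suppose the orbit $O$ in (T1) is exciting. For a.e. $z$, no nonzero polynomial $Q$ satisfies $Q\circ H_z=0$ $\mu_z$-a.e.

*Proof.* Choose a $\mu$-null set $Z$ such that $y\in\operatorname{supp}\mu_z$ whenever $y,z\notin Z$ and $y\in\xi(z)$. By (T1) and (T2), there is a point $z'$ such that $W^u(z')$ crosses $W^s(O)$ and $Z$ has zero volume in
$$W=\bigcup_{m\ge0}W^u(T^mz').$$
The set $W$ is a countable union of discs. By (T3), for a.e. $z$ every crossing of $W$ with $\xi(z)$ avoids $Z$, and hence lies in $\operatorname{supp}\mu_z$. By the inclination lemma, every crossing of $W^u(O)$ with the interior of $\xi(z)$ is a limit of such points. It too lies in $\operatorname{supp}\mu_z$.

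These crossings exist. Let $\Delta(z)$ be the $d^s$-distance from $z$ to the crossings of $W^s(z)$ with $W^u(O)$. By (T1), $\Delta(T^mz)\to0$ a.e. Since $\Delta\circ T^m$ has the same law as $\Delta$, it follows that $\Delta=0$ a.e.

If $Q\circ H_z=0$ $\mu_z$-a.e., Lemma 7 shows that $Q\circ H_z$ has zero Taylor series at a crossing. Since $H_z$ is a chart, $Q=0$. ∎

### C. Random main effects make orbits exciting

An additive perturbation cannot be localized in state space. Changing it at one state also changes it at every state that shares the relevant lag block. The usual local perturbation arguments therefore need a replacement.

Fix a large cube; countably many cubes will cover all bounded orbits. Let $\mathcal A_R$ be the separable Banach space of $n$-tuples of $\mathbb R^n$-valued $C^R$ functions of a lag block in this cube. We regard a tuple as the additive map $b(z)=\sum_jb^{(j)}(\pi_jz)$. Fix a smooth $h^0$ and write $h=h^0+a$.

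**Lemma 9 (Null sets).** Let $g$ be a $C^1$ map from an open subset of $\mathcal A_R$ to $\mathbb R^l$, and let $N\subset\mathbb R^l$ be Lebesgue-null. For random main effects $a$, the event that $Dg(a)$ is onto and $g(a)\in N$ has probability zero.

*Proof.* Polynomials are dense in $\mathcal A_R$. Thus a surjective $Dg(a)$ is invertible on the span of some $l$ monomials, and there are countably many choices of these. Fix one choice and condition on all other coefficients. By the inverse function theorem, the values of the $l$ remaining coefficients at which this derivative is invertible and $g\in N$ form a null set. Apply Fubini's theorem. ∎

We consider only orbits along which $DT$ is invertible. For $R\ge3$, hyperbolic periodic orbits and their transverse homoclinic orbits continue locally as $C^1$ functions of $a\in\mathcal A_R$, with values in bounded sequences. This follows from the implicit function theorem, because
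$$\dot z_{t+1}=DT(z_t)\dot z_t+\iota b(z_t) \tag{2}$$
has a unique bounded solution along such an orbit [14]. That solution is the derivative of the orbit in direction $b$. By separability, countably many local continuations account for all these orbits. We may therefore treat one continuation at a time.

**Lemma 10 (Periodic orbits).** Almost surely, every hyperbolic periodic orbit $(z_t)$, of minimal period $P$, has the following properties.

1. For each $j$, the $P$ lag blocks $\pi_jz_t$ are distinct.
2. Its multipliers are independent.

*Proof.* Apply Lemma 9 to the differences $x_{j,t}-x_{j,t'}$, with $N=\{0\}$. Almost surely, whenever such a difference vanishes, so does its derivative in every direction $b$.

Let $V_j\subset\mathbb R^{\mathbb Z/P}$ consist of the sequences that are functions of $\pi_jz_t$, and let $V=\sum_jV_j$. The forcings $(b(z_t))_t$ fill $V^n$. The linear map from forcing to response $(\dot x_{t-1})_t$ is injective, since (2) recovers the forcing from the response. By the previous paragraph, component $j$ of the response lies in $V_j$. Hence
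$$n\dim V\le\sum_j\dim V_j,$$
which forces $V_j=V$ for every $j$. The states $z_t$ are distinct, so $V$ separates the $P$ times. Therefore each $V_j$ does, proving the first claim.

We can now choose $b$ to vanish on the orbit and to have arbitrary derivatives there. For this $b$ we have $\dot z=0$. Thus the map $a\mapsto(Dh(z_t))_{t\in\mathbb Z/P}$ has surjective derivative.

Fix a nonzero $m\in\mathbb Z^d$, with positive and negative parts $m^\pm$. The product of $\lambda^{m^+}-\lambda^{m^-}$ over all orderings of the multipliers is symmetric, so it is a polynomial in the entries of the matrices $Dh(z_t)$. This polynomial is not zero. To see this, take all the matrices equal to that of $n$ uncoupled linear autoregressions whose characteristic roots are $d$ distinct primes. Lemma 9, applied to its zero set, gives the second claim. ∎

**Proposition 11 (Homoclinic orbits).** Almost surely, every hyperbolic periodic orbit that has a transverse homoclinic orbit is exciting.

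*Proof.* Fix a smooth $a$ satisfying Lemma 10, a periodic orbit $O$, and a transverse homoclinic orbit $(z_t)_{t\in\mathbb Z}$ with $z_0\in W^s(p)\setminus\{p\}$. Fix a stable multiplier $\lambda=\lambda_i$.

We will show that, for some $R$, the number $s_i(z_0)$ extends to a $C^1$ function $g$ near $a$ in $\mathcal A_R$, and that $Dg(a)\ne0$. Lemma 9, applied to $\operatorname{Re}g$ or $\operatorname{Im}g$, then shows that $g\ne0$ almost surely in a neighborhood of $a$. Countably many such neighborhoods suffice, so this proves the proposition.

*Step 1: the function $g$.* Choose $\rho<1$ above the moduli of the stable multipliers, and $R_0$ with $\rho^{R_0}<|\lambda|$. Put $R=R_0+3$. There is a unique polynomial $Q$ of degree at most $R_0$ such that $Q(p)=0$, $DQ(p)$ is a prescribed left eigenvector for $\lambda$, and
$$Q\circ T^P-\lambda Q=O(|z-p|^{R_0+1}).$$
Its coefficients solve a finite linear system, which is invertible by independence. With a smoothly chosen eigenvector, $Q$ is therefore a $C^1$ function of $a$ nearby. Define
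$$g=\lim_{m\to\infty}\lambda^{-m}Q(z_{mP}).$$
Locally uniformly in $a$, we have $z_{mP}-p=O(\rho^m)$, with bounded derivative in $a$. The successive differences in this limit, and their derivatives in $a$, are thus $O((\rho^{R_0}/|\lambda|)^m)$. So $g$ is $C^1$. Whenever the multipliers are independent and $a$ is smooth, $Q$ is the Taylor polynomial of a suitably normalized $s_i$, and $g=s_i(z_0)$.

*Step 2: its derivative.* Let $E_t^s$ and $E_t^u$ be the tangent spaces of $W^s(O)$ and $W^u(O)$ at $z_t$. Define covectors $\omega_t$ by
$$\omega_0|_{E^s_0}=ds_i,\qquad\omega_0|_{E^u_0}=0,\qquad\omega_{t+1}DT(z_t)=\omega_t.$$
Let $b$ vanish near $O$. Then $p$, $\lambda$ and $Q$ do not vary in direction $b$. The bounded solution of (2) lies in $E^s_t$ for $t\gg0$ and in $E^u_t$ for $t\ll0$. Thus $\omega_t(\dot z_t)$ equals $Dg(a)b$ for $t\gg0$ and vanishes for $t\ll0$. Telescoping gives the Melnikov sum
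$$Dg(a)b=\sum_t\omega_{t+1}\big(\iota b(z_t)\big). \tag{3}$$

At both ends of the orbit, the splitting $E^s_t\oplus E^u_t$ approaches that of $O$. Consequently
$$\sum_{t<0}\|\omega_t\|<\infty,\qquad\|\omega_t\|\le C|\lambda|^{-t/P}\quad(t\ge0). \tag{4}$$
Moreover, the limits $\bar\omega_t=\lim_{m\to\infty}\lambda^m\omega_{t+mP}$ exist, with $\bar\omega_0=DQ(p)\ne0$.

There are $t_0\ge0$ and $e\in\mathbb R^n$ such that $c_0=\bar\omega_{t_0+1}(\iota e)\ne0$. Otherwise $DT=S+\iota Dh$ would give $\bar\omega_t=\bar\omega_{t+1}S$ for all $t\ge0$, and then $\bar\omega_0=\bar\omega_KS^K=0$.

*Step 3: the tail of the orbit.* Since $z_0\ne p$, some stable eigencoordinate of $z_0$ is nonzero. Among the corresponding multipliers, let $\nu$ have the largest modulus. By independence, only $\bar\nu$ can share that modulus. Hence there are a coordinate function $y$ on $\mathbb R^d$ and a constant $c\ne0$, real if $\nu$ is real, such that
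$$y(z_{t_0+mP})-y(\bar p)=\operatorname{Re}(c\nu^m)+o(|\nu|^m),\qquad\bar p=T^{t_0}p. \tag{5}$$
Let $j$ be the source whose lag block contains $y$.

Choose a limit point $\zeta$ of the sequence $c(\nu/|\nu|)^m$ such that
$$\operatorname{Re}\zeta\ne0,\qquad\operatorname{Re}(\zeta\nu^l)\ne\operatorname{Re}\zeta\quad\text{for all integers }l\ne0.$$
If $\nu$ is real, any limit point works. Otherwise independence shows that $\nu/|\nu|$ is not a root of unity. The limit points then fill a circle, of which only countably many points are excluded. From now on, $m\to\infty$ along a subsequence realizing $\zeta$.

*Step 4: isolating one term.* Fix a large integer $L$. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ at $\operatorname{Re}\zeta$, vanishes near $0$, and vanishes at $\operatorname{Re}(\zeta\nu^l)$ for all $l\ge-L$ with $l\ne0$. This is possible because those points accumulate only at $0$.

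By Lemma 10, there is a smooth $\psi:\mathbb R^K\to[0,1]$ equal to $1$ near $\pi_j\bar p$ and to $0$ near the other points of $\pi_jO$. Put
$$b_m(z)=e\,\psi(\pi_jz)\,\phi\big(|\nu|^{-m}(y(z)-y(\bar p))\big).$$
This map is additive and vanishes near $O$.

Insert $b_m$ in (3) and multiply by $\lambda^m$. By (4), the times $t<t_0+(m-L)P$ contribute at most $C|\lambda|^L+o(1)$, with $C$ independent of $L$. For large $m$, the factor $\psi$ removes all later times except $t=t_0+(m+l)P$ with $l\ge-L$. By (5), only boundedly many of these terms are nonzero. The term $l=0$ tends to $c_0$, and the others tend to zero. Therefore
$$\liminf_m|\lambda^mDg(a)b_m|\ge|c_0|-C|\lambda|^L,$$
which is positive for large $L$. Hence $Dg(a)\ne0$. ∎

### D. Gradient recovery and the main theorem

Proposition 8 is qualitative and concerns a single scale. The dynamics carries it to every smaller scale, because the degree in (T5) does not grow with $m$.

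**Proposition 12 (Gradient recovery).** Suppose the orbit in (T1) is exciting and $\beta>w$. Then order one is recoverable in $C^\beta$ with every exponent $0<\theta<1-w/\beta$.

*Proof.* Fix $\eta>0$, and choose $0<\tau<\chi_{\min}$ so small that
$$\theta\le1-\frac{\chi_{\max}+\tau}{\beta(\chi_{\min}-\tau)}.$$
Let $\|F\|_\beta\le1$ and $\mu(|F|>\varepsilon)\le\kappa$. We may assume that $\varepsilon$ is small, since the remaining cases follow by increasing $C$.

*Stable directions.* For a.e. $z$, the following hold for all sufficiently large $L$.

(a) For all $m\ge0$ and $y\in\xi(z)$,
$$d^s(T^mz,T^my)\le Le^{-m(\chi_{\min}-\tau)},\qquad\|(D_zT^m|_{E^s})^{-1}\|\le Le^{m(\chi_{\max}+\tau)}.$$

(b) Uniformly over $\|F\|_\beta\le1$, the degree-$\lfloor\beta\rfloor$ Taylor polynomial $Q_z$ of $F\circ H_z^{-1}$ at $0$ satisfies
$$|F(y)-Q_z(H_zy)|\le L\,d^s(z,y)^\beta\quad\text{when }d^s(z,y)\le1/L.$$

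(c) Every polynomial $Q$ of degree at most $\lfloor\beta\rfloor\lfloor w\rfloor$ satisfies
$$\mu_z\{y:|DQ(0)|\le L|Q(H_zy)|\}\ge1/L.$$

Property (a) follows from (T4) and Oseledets' theorem, and (b) is Taylor's theorem. If (c) failed for every $L$, there would be polynomials of unit norm and bounded degree whose compositions with $H_z$ tend to zero in $\mu_z$-probability. A subsequential limit would contradict Proposition 8.

Fix $L$ so that (a)–(c) hold on a set $\Gamma$ of measure at least $1-\eta/8$. Put
$$m=\Big\lceil\frac{\log(1/\varepsilon)}{\beta(\chi_{\min}-\tau)}\Big\rceil,\qquad\mathcal B=\{z:\mu_z(|F\circ T^m|>\varepsilon)\ge1/L\}.$$
Invariance and Markov's inequality give $\mu(\mathcal B)\le L\kappa$.

Let $z\in(\Gamma\cap T^{-m}\Gamma)\setminus\mathcal B$, and apply (c) to $Q=Q_{T^mz}\circ N_z^m$. Since $z\notin\mathcal B$, some $y\in\xi(z)$ satisfies both the inequality in (c) and $|F(T^my)|\le\varepsilon$. By (a), (b) and (T5),
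$$|DQ(0)|\le L\,|Q_{T^mz}(H_{T^mz}T^my)|\le L(1+L^{1+\beta})\varepsilon.$$
Now $DQ(0)=D_{T^mz}F\circ D_zT^m|_{E^s}$, so (a) yields
$$\|D_{T^mz}F|_{E^s}\|\le Ce^{m(\chi_{\max}+\tau)}\varepsilon\le C'\varepsilon^\theta.$$
By invariance, the stable derivative obeys this bound outside a set of measure $\eta/4+L\kappa$.

*Unstable directions.* By (T2), after discarding mass $\eta/4$ we can write $\mu$ as a mixture of measures on unstable discs. These discs can be parametrized by a unit cube, with uniform bounds on the $C^{\lceil\beta\rceil}$ norms and inverse differentials of the parametrizations, and with densities between $1/L'$ and $L'$.

Divide each cube into equal subcubes of side $\delta\asymp\varepsilon^{1/\beta}$. The subcubes on which $|F|>\varepsilon$ on more than half the volume have total mass at most $2L'^2\kappa$. On any other subcube, the Taylor polynomial of $F$ is $O(\varepsilon)$ on half the volume. By the Remez and Markov inequalities for polynomials of fixed degree, its gradient is $O(\varepsilon/\delta)$ throughout that subcube. Hence $\|DF|_{E^u}\|\le C\varepsilon^{1-1/\beta}\le C\varepsilon^\theta$ there.

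Finally, the angle between $E^s$ and $E^u$ is bounded below outside a set of measure $\eta/4$. Choosing $\kappa$ with $(L+2L'^2)\kappa\le\eta/4$ completes the proof. ∎

**Theorem 13 (Chaos identifies all interactions).** Let $h^0$ be any smooth autoregression, let $a$ be random main effects, and put $h=h^0+a$. Almost surely, the following hold for every chaotic regime $\mu$ of $h$, every $k\ge1$, and every $\beta>w(\mu)+k-1$.

1. Order $k$ is recoverable in $C^\beta$ with every exponent $0<\theta<\theta_k(\beta,w(\mu))$.
2. The law $\mu$ identifies order $k$ in $C^\beta$. In particular, a smooth model equal to $h$ $\mu$-a.e. has the same derivatives of all orders as $h$ on $\operatorname{supp}\mu$.
3. If $h$ and such a model are real analytic on a connected open set containing $\operatorname{supp}\mu$, they agree on that whole set.

The same conclusions hold, without randomization, for any chaotic regime whose orbit in (T1) is exciting.

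*Proof.* By Proposition 11 it suffices to prove the last sentence. We prove part 1 by induction on $k$, starting from Proposition 12.

Each partial derivative $G$ of $F$ of order $k-1$ satisfies $\|G\|_{\beta-k+1}\le1$, and $\beta-k+1>w$. Apply Proposition 12 to these finitely many functions, dividing $\eta$ among them. It supplies a tolerance $\kappa'$. Use $\kappa'$ in place of $\eta$ in the inductive statement for order $k-1$. The conclusion of that statement is then the hypothesis needed for each $G$. The exponents multiply, which gives (1).

For part 2, let $\varepsilon\to0$ and then $\eta\to0$. This gives $D^kF=0$ a.e., and hence on the support by continuity. Part 3 follows from the identity theorem. ∎

*Practical reading.* A smooth model that predicts a typical chaotic series accurately must also get its interactions right at most observed states. For analytic models, such as gated networks with tanh or softplus units, part 3 says more. Any feature of an analytic $h$ that full-support data would identify is already identified by the attractor.

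### E. Impossibility beyond the threshold and the exponent

The induction above pays a factor at each order, which might look wasteful. We now construct errors that incur every one of these factors, using $k$ nested scales. The first lemma is a form of the classical extension argument of Whitney and Calderón–Zygmund [15], [16].

**Lemma 14 (Extension).** Let $M\subset\mathbb R^d$ be compact, and let $|f|\le C$ within distance one of $M$. Suppose that on each ball $B(z,r)$, with $z\in M$ and $r\le1$, the function $f$ is within $Cr^\beta$ of a polynomial of degree at most $R$. Then there is $F$ with $\|F\|_\beta\le C'$ whose Taylor polynomials $P_z$ satisfy
$$|f-P_z|\le C'|\cdot-z|^\beta\quad\text{on }B(z,1),\qquad z\in M.$$
Here $C'$ depends only on $C,R,\beta,d$. In particular, $F=f$ on $M$.

*Proof.* Let $Q_l$ be the polynomial for radius $2^{-l}$. Equivalence of norms on polynomials gives $|\partial^\alpha(Q_{l+1}-Q_l)(z)|\lesssim2^{-l(\beta-|\alpha|)}$. The coefficients with $|\alpha|<\beta$ therefore converge and define a polynomial $P_z$ with bounded coefficients. Those with $|\alpha|>\beta$ are $O(2^{l(|\alpha|-\beta)})$. This proves the displayed bound.

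Comparing $P_z$ with $P_{z'}$ on $B(z,|z-z'|)$ gives $|\partial^\alpha(P_z-P_{z'})(z)|\lesssim|z-z'|^{\beta-|\alpha|}$. These are the hypotheses of Whitney's extension theorem [15, Ch. VI]. ∎

**Proposition 15 (Spurious interactions on a graph).** Let $w>1$ be a noninteger, $\Phi\in C^w(\mathbb R^{d-1})$, and $M=\{(y,v):|y|\le1,\ v=\Phi(y)\}$. Write $\ell_z=dv-D\Phi(y)$ for $z=(y,v)\in M$. Let $\beta>k$.

1. If $\beta\le w+k-1$, some $F\in C^\beta$ satisfies $F=0$ and $D^kF=\ell_z^{\otimes k}$ on $M$.
2. If $\beta>w+k-1$, there are functions $F_\varepsilon$ with $\|F_\varepsilon\|_\beta\le C$ such that, uniformly on $M$ as $\varepsilon\to0$,
$$|F_\varepsilon|\le C\varepsilon,\qquad D^kF_\varepsilon=\varepsilon^{\theta_k(\beta,w)}\big(\ell_z^{\otimes k}+o(1)\big).$$

*Proof.* For part 1, take $f=(v-\Phi(y))^k/k!$. On $B(z,r)$, replacing $\Phi$ by its Taylor polynomial changes $f$ by $O(r^{k-1+w})=O(r^\beta)$. Apply Lemma 14. The leading term of $f$ at $z$ is $\ell_z(\cdot-z)^k/k!$, which identifies $D^kF(z)$.

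We prove part 2 in three steps.

*Step 1: the construction.* Define the Gončarov polynomials by $G_0=1$ and
$$G_k(v;u_1,\dots,u_k)=\int_{u_1}^vG_{k-1}(t;u_2,\dots,u_k)\,dt.$$
Induction gives $G_k(v;u,\dots,u)=(v-u)^k/k!$ and
$$\partial_{u_i}G_k=-G_{i-1}(v;u_1,\dots,u_{i-1})\,G_{k-i}(u_i;u_{i+1},\dots,u_k). \tag{6}$$
It also gives, for $b_1\le\dots\le b_k$,
$$|G_k|\le2^kb_1\cdots b_k\quad\text{if }|v-c|\le b_1\text{ and }|u_j-c|\le b_j\text{ for all }j. \tag{7}$$

Set $\varepsilon_0=\varepsilon<1$ and, for $1\le i\le k$,
$$\delta_i=\varepsilon_{i-1}^{1/(\beta-i+1)},\qquad\varepsilon_i=\varepsilon_{i-1}\delta_i^{-w}=\delta_i^{\beta-i+1-w}.$$
Then $\delta_1\le\dots\le\delta_k<1$ and $\varepsilon_k=\varepsilon^{\theta_k(\beta,w)}$. Mollify $\Phi$ at scale $\delta_i$, using a kernel with enough vanishing moments, to obtain $\Phi_i$ with
$$|\Phi_i-\Phi|\lesssim\delta_i^w,\qquad|D^{\lceil\beta\rceil}\Phi_i|\lesssim\delta_i^{w-\lceil\beta\rceil}.$$
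Put
$$f(y,v)=\varepsilon_k\,G_k(v;\Phi_1(y),\dots,\Phi_k(y)).$$
On $M$, inequality (7) gives $|f|\lesssim\varepsilon_k\prod_i\delta_i^w=\varepsilon$.

*Step 2: smoothness.* Fix $z\in M$ and $r\le1$, and put $r_i=\max(r,\delta_i)$. If $\delta_i\le r$, let $\Psi_i$ be the degree-$\lfloor w\rfloor$ Taylor polynomial of $\Phi$ at the base point of $z$. Otherwise let it be the degree-$\lfloor\beta\rfloor$ Taylor polynomial of $\Phi_i$ there. In both cases,
$$|\Phi_i-\Psi_i|\lesssim r_i^w(r/r_i)^\beta\quad\text{on }B(z,r).$$
On this ball $|v-\Phi(y)|\lesssim r$, and every $u_j$ between $\Phi_j(y)$ and $\Psi_j(y)$ satisfies $|u_j-\Phi(y)|\lesssim r_j^w$. By (6) and (7), replacing $\Phi_i$ by $\Psi_i$ changes $f$ by at most a constant times
$$(r/r_i)^\beta\,r_i^{\,i-1}\;\varepsilon_k\prod_{j\ge i}r_j^w. \tag{8}$$

We claim that $\varepsilon_k\prod_{j\ge i}r_j^w\le r_i^{\beta-i+1}$. If $r\le\delta_i$, both sides equal $\varepsilon_{i-1}$. Otherwise let $l\ge i$ be the last index with $\delta_l\le r$. The left side is then
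$$\varepsilon_l\,r^{w(l-i+1)}\le r^{\beta-l+1-w+w(l-i+1)}=r^{\beta-i+1+(w-1)(l-i)},$$
which proves the claim.

Thus (8) is at most $r^\beta$. After all $k$ replacements, $f$ has become a polynomial of bounded degree. Lemma 14 supplies $F_\varepsilon$.

*Step 3: the derivative.* Take $r=\delta_k$ and $w'=\min(w,2)$. On $B(z,r)$, each $\Phi_i$ is within $O(r^{w'})$ of the affine Taylor polynomial of $\Phi$. By (6) and (7),
$$|f-\varepsilon_k\,\ell_z(\cdot-z)^k/k!|\lesssim\varepsilon_kr^{k-1+w'}.$$
On the same ball, $|f-P_z|\lesssim r^\beta=\varepsilon_kr^{k-1+w}$. Comparing the coefficients of degree $k$ gives
$$D^kF_\varepsilon(z)=\varepsilon_k\big(\ell_z^{\otimes k}+O(\delta_k^{w'-1})\big).$$
Since $\delta_k\to0$, part 2 follows. ∎

**Theorem 16 (Sharpness).** Let $n\ge3$, $K=1$, and $1<w_0<w_1$, with $w_0$ not an integer. There is a nonempty $C^\infty$-open set of autoregressions, each having a chaotic regime $\mu$ with $w_0<w(\mu)<w_1$ and a set $\Gamma$ with $\mu(\Gamma)>0$, such that the following hold for all $k\ge1$ and $\beta>k$.

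1. If $\beta\le w_0+k-1$, some $F\in C^\beta$ vanishes on $\operatorname{supp}\mu$ while all its partial derivatives of order $k$ are at least one on $\Gamma$.
2. If $\beta>w_0+k-1$, there is $c>0$ such that, for every small $\varepsilon$, some $F$ with $\|F\|_\beta\le1$ satisfies $|F|\le\varepsilon$ on $\operatorname{supp}\mu$ while all its partial derivatives of order $k$ are at least $c\,\varepsilon^{\theta_k(\beta,w_0)}$ on $\Gamma$.

*Proof.* Take Example 5 with $w_0<w_*<w_1$. Its torus is $w_0$-normally hyperbolic, so every sufficiently close smooth map has an attracting $C^{w_0}$ torus [17]. This torus is a transitive hyperbolic attractor, and is therefore the support of a chaotic regime $\mu$ [5]. The contraction rates along and normal to it are uniformly close to $\chi$ and $w_*\chi$. Hence $w_0<w(\mu)<w_1$.

Choose a point of the torus at which the sum $v$ of the $n$ coordinates is largest. Near this point the torus lies in a $C^{w_0}$ graph $v=\Phi(y)$, where $y$ denotes complementary linear coordinates, and $D\Phi=0$ at the point. In the original coordinates, every coefficient of $\ell_z$ is therefore at least $1/2$ nearby.

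Apply Proposition 15, multiply by a fixed cutoff equal to one near this point, and rescale by a constant. Take $\Gamma$ to be a sufficiently small neighborhood of the point in the torus. ∎

The interval $(w_0,w_1)$ can be arbitrarily short. Also, adding sufficiently small random main effects keeps a system inside this open set. Theorems 13 and 16 thus apply to the same systems, with arbitrarily close thresholds and exponents. In this sense (1) is optimal.

## V. A Lyapunov Diagnostic and the Two-Seed Check

**Effective rank does not decide identifiability.** The screen of [1] is $r_{\rm eff}=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$, where $\Sigma$ is the lag covariance. Conjugate Example 5 by an invertible linear map that makes all coordinates nearly equal, and add small random main effects. Then $r_{\rm eff}$ is arbitrarily close to one, even after standardization, and the support is two-dimensional. Theorem 13 nevertheless identifies every interaction among all $n$ variables. Conversely, an attracting cycle through the vertices of a regular simplex has maximal effective rank and identifies no derivative.

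**Corollary 17 (An exact criterion for hyperbolic regimes).** Almost surely in the setting of Theorem 13, the following holds for every $\mu$ that is either a chaotic regime or the uniform law on a hyperbolic attracting cycle. The law $\mu$ identifies all derivatives of $h$ among smooth models if and only if its largest Lyapunov exponent is positive.

*Proof.* Theorem 13 covers the chaotic case. An attracting cycle has only negative exponents and finite support, and a smooth function vanishing on a finite set can have arbitrary derivatives there. ∎

The largest exponent is commonly estimated from the divergence of nearby trajectory segments, before any model is fitted [18]. The ratio $w$ is harder to estimate, but the criterion does not need it.

**Corollary 18 (Accurate smooth fits agree).** Let $\mu$, $k$ and $\beta$ be as in Theorem 13, and let $\mu_N\to\mu$ weakly on $\overline U$. If $\sup_N\|\hat h_N\|_\beta<\infty$ and $\int|\hat h_N-h|^2d\mu_N\to0$, then $D^k\hat h_N\to D^kh$ uniformly on $\operatorname{supp}\mu$.

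*Proof.* By Arzelà–Ascoli, every subsequence has a further subsequence that converges locally in $C^k$ to a $C^\beta$ function. This limit equals $h$ $\mu$-a.e., so part 2 of Theorem 13 applies. ∎

The laws $\mu_N$ may be the empirical laws of one typical trajectory. When $\mu$ is stochastically stable, they may instead be stationary laws under innovations of vanishing size.

This gives the two-seed check of [1] a precise meaning for chaotic data. If two seeds persistently disagree about an interaction at observed states, then at least one of them either fails to fit $h$ or fails to keep a bounded $C^\beta$ norm.

## VI. Related Work

Identifiability of interactions under dependence is usually studied through generalized functional ANOVA, which assumes a joint density with respect to a product measure [19], [20], [21]. The theorem of [1] belongs to this setting. Its sequel [2] computes how identifiable third-order structure vanishes as Gaussian inputs approach a linear subspace. These works concern variance components or gate factors. We study derivatives at observed states, on supports produced by the dynamics.

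The closest result is that of Shumaylov et al. [3]. For flows in $\mathbb R^d$, they prove analytic discoverability when a chaotic attractor has dimension above $d-1$, or above $d-2$ if typical approaching trajectories are used. Their stability bounds concern finite-dimensional classes, or Hilbert spaces under a source condition. In discrete time, Theorem 13 removes the dimension condition for almost every system, treats full Hölder classes, and determines the optimal exponent. Gallo et al. [22] observe that chaos gives no universal ordering of the conditioning of a fixed dictionary. This is consistent with our results, whose constants depend on the system.

Several ingredients have precedents.

- Ratios of contraction rates govern the smoothness of invariant manifolds [17], [23]. Part 1 of Theorem 16 for $k=1$ restates that classical fact.
- Interpolation inequalities with loss of derivatives on irregular sets were studied by Bos and Milman [24].
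- Lemma 7 adapts the use of independent multipliers to produce Zariski-dense orbits [25].
- Definition 6 resembles the pinching and twisting conditions of Bonatti and Viana [26].
- The first part of Lemma 10 is akin to Joly's results on observing a generic network from one cell [27].
- Randomization by power series follows Kaloshin and Hunt [28].

## VII. Discussion: Scope of the Results

The theory covers fully observed discrete-time systems that are invertible near the attractor. It does not cover zero Lyapunov exponents, so sampled autonomous flows and quasiperiodic motion fall outside it. It also does not assert that a given system has an SRB measure.

The exponent is optimal as a guarantee in terms of $w$, $\beta$ and $k$. A particular thick attractor may admit a better one. We prove no minimax rate in the sample size, and the constants may be very large near degenerate systems such as Example 5. Effective rank may therefore still be informative in small samples.

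Finally, the smoothness requirement cannot be dropped, by Theorem 16. Piecewise linear networks do not meet it.

## VIII. Conclusion

A chaotic series can determine its interactions without filling its state space. For almost every choice of main effects, a chaotic regime of any dimension identifies every derivative of the autoregression at the states it visits. What replaces the support condition is a condition on the model class: smoothness above $w+k-1$ guarantees recovery of $k$-way interactions with every exponent below (1), and neither quantity can be improved in general.
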